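\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{natbib}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\MCA}{\mathcal{A}}
\newcommand{\MCF}{\mathcal{F}}
\newcommand{\MCK}{\mathcal{K}}
\newcommand{\MCO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\vz}{v^{(0)}}
\newcommand{\vo}{v^{(1)}}
\newcommand{\pz}{{\pi^{(0)}}}
\newcommand{\Yh}[1]{Y^{\eps,H}_{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
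\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}[theo]{Assumption}

\begin{document}

\title{\vspace{-40pt}A Short Proof of the Merton Value Expansion under\\ Fast Mean-reverting and Rough Stochastic Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roughness and fast mean reversion of volatility can be modeled together by a fractional Ornstein--Uhlenbeck factor with Hurst index $H<\half$ and a small time scale $\eps$. For power utility, and a Sharpe ratio that is bounded with two bounded derivatives, Fouque and Hu showed that the optimal value is the Merton value for the averaged squared Sharpe ratio, plus a deterministic correction of order $\sqrt\eps$. Their remainder is $o(\sqrt\eps)$ in $L^p$ for $1\le p<2(1-H)$. We give a short, self-contained proof from a duality bound, Girsanov's theorem and one Gaussian estimate. It needs no martingale distortion transformation, martingale representation or Malliavin calculus. Under the same assumptions it gives a relative error of order $\eps^{1-H}$ in every $L^p$ with $1\le p<\infty$, uniformly in time, and it shows that the myopic strategy attains the value to this accuracy.
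\end{abstract}

\section{Introduction}\label{sec_intro}

The continuous-time investment problem of \citet{Me:69,Me:71} has a closed-form solution when the utility is a power function and the market coefficients are constant. When the coefficients depend on a random factor, closed forms are rare. If the factor moves quickly, however, the problem is close to one with constant coefficients, and one can look for the first correction.

In this paper the factor is the stationary solution of
\begin{equation*}
\ud \Yh{t}=-\frac a\eps\,\Yh{t}\ud t+\eps^{-H}\ud W^{(H)}_t ,
\end{equation*}
where $a>0$, $\eps$ is small, and $W^{(H)}$ is a fractional Brownian motion with $H\in(0,\half)$. For this model \citet[Theorem~3.1]{FoHu:rough} expanded the optimal value as $\vz+\sqrt\eps\rho\overline D\vo+o(\sqrt\eps)$, with explicit functions $\vz,\vo$ of time and wealth. Our purpose is to prove their theorem by elementary means.

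\medskip
\noindent{\bf Motivation and related literature.} Three lines of work bear on the proof.

Firstly, there are the expansions themselves. The Markovian portfolio problem is treated by \citet{FoSiZa:17}, a slow fractional factor by \citet{FoHu:slow}, and a fast factor with $H>\half$ by \citet{FoHu:long}. The fast rough model was introduced for option pricing by \citet{GaSo:18}, where the analogue of $\overline D$ appears. A recent elementary approach to first order expansions of option prices is given by \citet{Fu:26}.

Secondly, there is the martingale distortion transformation of \citet{Za:99} and \citet{Te:04}, an exact formula for the value. The proof in \citet{FoHu:rough}, which is the only one we know, starts from this formula. It changes measure, Taylor expands around the shifted factor, and compares three martingale representations, using Malliavin derivatives and averaging lemmas adapted from \citet{GaSo:18}. We keep from Fouque and Hu the expansion around the shifted factor. We keep from Garnier and S{\o}lna the splitting of the factor into past and future noise, and the process $\phi^\eps$, whose order $\eps^{1-H}$ in $L^2$ is due to them.

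Thirdly, a value can be expanded without being computed, by enclosing it between two close bounds. See \citet{LaMoZi:18} for primal and dual bounds under small perturbations of the market price of risk, and \citet{FoHuSi:21} for sub- and super-solutions in Markovian multiscale models. The bounds we use are a conditional version of those in \citet[Lemma~5 and Remark~8]{GuRo:12}, applied to the myopic strategy. We include their short proof.

Table~\ref{table1} compares the two proofs of the theorem.

\begin{table}[H]
\centering
\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{FoHu:rough}.}\label{table1}
\begin{tabular}{|p{2.9cm}|p{6.3cm}|p{5.3cm}|}\hline
Task & Fouque and Hu & This paper\\ \hline\hline
Remove the control & Distortion formula and integrability of its hedging term (Proposition~2.1, Lemma~2.3) & Two explicit bounds\\ \hline
Change measure & Three martingale representations and Malliavin derivatives (Lemmas~A.1--A.3) & One shift, started at the current time\\ \hline
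Average & $L^2$ estimates for three processes (Lemma~A.1) & One bound on conditional means\\ \hline
Accuracy & $o(\sqrt\eps)$ in $L^p$, $1\le p<2(1-H)$ & Relative error $\MCO(\eps^{1-H})$ in $L^p$, $1\le p<\infty$\\ \hline
\end{tabular}
\end{table}

\noindent{\bf Main results.} We work with power utility, $H\in(0,\half)$, and a bounded Sharpe ratio with two bounded derivatives. Theorem~\ref{thm_main} gives the expansion of Fouque and Hu with a relative error $\MCO(\eps^{1-H})$ in every $L^p$, $1\le p<\infty$. For a given current wealth this contains their statement. If the current wealth itself varies with $\eps$, the bound on the absolute error requires one of its moments to stay bounded (Remark~\ref{rem_wealth}).

Three observations make the proof short. The lower and upper bounds are exponential moments of the same small random variable $I$ under the same measure, so they agree to first order. Next, when the Girsanov shift starts at the current time $t$, it acts directly on conditional laws given $\MCF_t$, and no martingale has to be followed from $0$ to $t$. Finally, every remaining term, including the second moment of $I$, is controlled by conditional means, so no ergodic theorem is needed.

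The asymptotic optimality of the myopic strategy, which has a separate proof in \citet[Proposition~3.3]{FoHu:rough}, follows at once. Their Theorem~3.2, on the distance between the optimal and myopic strategies, is a different statement, which we neither use nor prove.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec_setup} contains the problem, the duality bounds and the model for the factor. Section~\ref{sec_merton} proves the expansion, deduces asymptotic optimality, and checks the coefficient against the Markovian case. Section~\ref{sec_conclusion} concludes. Two short lemmas are proved in Appendix~\ref{app}.

\section{Problem setup and preliminaries}\label{sec_setup}

Let $W$ and $W^Y$ be Brownian motions with $\ud\langle W,W^Y\rangle_s=\rho\ud s$ and $\abs\rho<1$. Extend $W^Y$ to negative times by an independent Brownian motion. Let $(\MCF_t)_{t\ge0}$ be the augmented filtration they generate, with the negative-time path included in $\MCF_0$, and write $\EE_t=\EE[\,\cdot\,|\MCF_t]$. The interest rate is zero, and the risky asset follows
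\begin{equation*}
\ud S_s=S_s\left[\mu(Y_s)\ud s+\sigma(Y_s)\ud W_s\right],
\end{equation*}
where $Y$ is a continuous adapted process and $\sigma$ does not vanish. We retain the following hypothesis of \citet{FoHu:rough}, stated in \citet[Assumption~2.1(iii)]{FoHu:long}.

\begin{assump}\label{assump}
The Sharpe ratio $\lambda=\mu/\sigma$ belongs to $C^2(\RR)$, and $\lambda,\lambda',\lambda''$ are bounded.
\end{assump}

Fix a horizon $T$, a time $t\in[0,T]$ and an $\MCF_t$-measurable current wealth $X_t>0$. Holding the amount $\pi_s$ in the risky asset produces the wealth
\begin{equation*}
\ud X^\pi_s=\pi_s\sigma(Y_s)\left[\lambda(Y_s)\ud s+\ud W_s\right],\qquad X_t^\pi=X_t .
\end{equation*}
The value process is
\begin{equation}\label{def_V}
V_t\equiv\operatorname*{ess\,sup}_{\pi\in\MCA_t}\EE_t\left[U(X_T^\pi)\right],\qquad U(x)=\frac{x^{1-\gamma}}{1-\gamma},\qquad \gamma>0,\ \gamma\ne1 .
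\end{equation}
Here $\MCA_t$ consists of the progressively measurable $\pi$ for which $X^\pi$ is well defined and nonnegative on $[t,T]$, and
\begin{equation}\label{eq_admissible}
\sup_{s\in[t,T]}\EE\big[(X_s^\pi)^{2k(1-\gamma)}\big]<\infty\ \text{ for some }k>1,\qquad
\EE\int_t^T(X^\pi_s)^{-2\gamma}\pi_s^2\sigma^2(Y_s)\ud s<\infty .
\end{equation}
Accordingly, $X_t$ is always assumed to satisfy $\EE[X_t^{2k(1-\gamma)}]<\infty$ for some $k>1$. The myopic strategy and its value are
\begin{equation*}
\pi^{(0)}_s\equiv\frac{\lambda(Y_s)}{\gamma\sigma(Y_s)}X^{\pz}_s,\qquad V_t^{\pz}\equiv\EE_t\big[U(X_T^{\pz})\big].
\end{equation*}

\subsection{Duality bounds}\label{sec_duality}

Set
\begin{equation*}
\beta\equiv\frac{1-\gamma}{\gamma},\qquad L\equiv\int_t^T\lambda(Y_s)\ud W_s,\qquad \Lambda\equiv\int_t^T\lambda^2(Y_s)\ud s,\qquad N\equiv e^{\beta L-\beta^2\Lambda/2}.
\end{equation*}
Since $\lambda$ is bounded, $\EE_tN=1$. Hence $\ud\hP=N\ud\PP$ defines an equivalent probability, whose conditional expectation given $\MCF_t$ is $\hE_t[\,\cdot\,]=\EE_t[N\,\cdot\,]$. It plays the role of the myopic probability of \citet{GuRo:12}.

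\begin{prop}[Duality bounds]\label{prop_bounds}
If $\lambda$ is bounded, then $\pz\in\MCA_t$ and
\begin{equation}\label{eq_bounds}
U(X_t)\,\hE_t\big[e^{\beta\Lambda/2}\big]=V_t^{\pz}\le V_t\le U(X_t)\left(\hE_t\big[e^{\beta\Lambda/(2\gamma)}\big]\right)^{\gamma}.
\end{equation}
\end{prop}

\begin{proof}
The myopic wealth is
\begin{equation*}
X_s^{\pz}=X_t\exp\left\{\frac1\gamma\int_t^s\lambda(Y_u)\ud W_u+\Big(\frac1\gamma-\frac1{2\gamma^2}\Big)\int_t^s\lambda^2(Y_u)\ud u\right\}.
\end{equation*}
Each real power of $X_s^{\pz}/X_t$ is an exponential martingale times a bounded factor, which gives \eqref{eq_admissible}. Using $1/\gamma=1+\beta$, we find $U(X_T^{\pz})=U(X_t)Ne^{\beta\Lambda/2}$. This proves the equality and the first inequality.

For the upper bound, let $Z$ solve $\ud Z_s=-\lambda(Y_s)Z_s\ud W_s$ with $Z_t=1$. Then $Z_T=e^{-L-\Lambda/2}$, so
\begin{equation*}
b\equiv\EE_t\big[Z_T^{-\beta}\big]=\hE_t\big[e^{\beta\Lambda/(2\gamma)}\big].
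\end{equation*}
For $\pi\in\MCA_t$, It\^o's formula shows that $ZX^\pi$ is a nonnegative local martingale. Therefore $\EE_t[Z_TX_T^\pi]\le X_t$. Maximizing $U(x)-xy$ over $x$ gives $U(x)\le xy+y^{-\beta}/\beta$ for $x\ge0$ and $y>0$. With $x=X_T^\pi/X_t$ and $y=b^\gamma Z_T$, this yields
\begin{equation*}
\EE_t\left[U(X_T^\pi/X_t)\right]\le b^\gamma+\frac{b^{1-\gamma\beta}}{\beta}=\frac{b^\gamma}{1-\gamma}.
\end{equation*}
Multiply by $X_t^{1-\gamma}$ and take the essential supremum over $\pi$.
\end{proof}

\subsection{The fast mean-reverting rough factor}\label{sec_factor}

Fix $a>0$ and $H\in(0,\half)$. As in \citet{GaSo:18} and \citet{FoHu:rough}, the factor is defined for $\eps\in(0,1]$ as the continuous version of
\begin{equation}\label{def_Y}
\Yh{s}=\int_{-\infty}^s\MCK^\eps(s-u)\ud W^Y_u,\qquad \MCK^\eps(r)=\frac1{\sqrt\eps}\,\MCK\Big(\frac r\eps\Big),
\end{equation}
where
\begin{equation}\label{def_K}
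\MCK(r)=\frac1{\Gamma(H+\half)}\left[r^{H-\half}-a\int_0^r(r-s)^{H-\half}e^{-as}\ud s\right].
\end{equation}
All we need from this formula is the known bound
\begin{equation}\label{eq_K}
\abs{\MCK(r)}\le C\min\big(r^{H-\frac12},\,r^{H-\frac32}\big),\qquad r>0,
\end{equation}
which is verified in Lemma~\ref{lem_kernel}. In particular $\MCK\in L^1\cap L^2$, and
\begin{equation}\label{eq_L1}
\int_0^\infty\abs{\MCK^\eps(r)}\ud r=\sqrt\eps\int_0^\infty\abs{\MCK(r)}\ud r .
\end{equation}

The process $\Yh{}$ is stationary, centered and Gaussian. Neither its variance $\sigma_{ou}^2=\int_0^\infty\MCK^2$ nor the correlation $\mathcal C_Y(r)$ of $\Yh{0}$ and $\Yh{\eps r}$ depends on $\eps$. We may therefore define, independently of $\eps$,
\begin{equation*}
\overline\lambda^2\equiv\EE\big[\lambda^2(\Yh{0})\big],\qquad G(y)\equiv\half\big(\lambda^2(y)-\overline\lambda^2\big),\qquad g(r)\equiv\EE\big[\lambda(\Yh{0})\,G'(\Yh{\eps r})\big].
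\end{equation*}
Under Assumption~\ref{assump}, the functions $G,G',G''$ and $g$ are bounded, and $\EE[G(\Yh{s})]=0$. The coefficient of the correction is
\begin{equation}\label{def_D}
\overline D\equiv\int_0^\infty g(r)\MCK(r)\ud r
=\int_0^\infty\left[\iint_{\RR^2}\lambda(\sigma_{ou}z)(\lambda\lambda')(\sigma_{ou}z')\,p_{\mathcal C_Y(r)}(z,z')\ud z\ud z'\right]\MCK(r)\ud r,
\end{equation}
where $p_c$ is the joint density of two standard normal variables with correlation $c$. The second expression is the one used by \citet{FoHu:rough}.

\section{Merton problem under the fast rough factor}\label{sec_merton}

From now on $Y=\Yh{}$, and we write $V_t^\eps$ and $V_t^{\pz,\eps}$ for the optimal and myopic values. Constants $C$ are deterministic. They may depend on the model, on $T$ and on the exponent $p$, but not on $\eps$, the time variables or $X_t$. In the proofs, $\MCO(\eta)$ denotes a quantity bounded in absolute value by $C\eta$ almost surely. The norm $\norm{\cdot}_p$ is that of $L^p(\PP)$.

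\subsection{First order approximation to the value process}\label{sec_value}

\begin{theo}\label{thm_main}
Let $H\in(0,\half)$ and let Assumption~\ref{assump} hold. Define $Q^\eps=\vz+\sqrt\eps\,\rho\overline D\,\vo$, where
\begin{equation*}
\vz(t,x)\equiv\frac{x^{1-\gamma}}{1-\gamma}\,e^{\frac{1-\gamma}{2\gamma}\overline\lambda^2(T-t)},\qquad
\vo(t,x)\equiv\frac{1-\gamma}{\gamma^2}(T-t)\,x^{1-\gamma}e^{\frac{1-\gamma}{2\gamma}\overline\lambda^2(T-t)} .
\end{equation*}
For each $p\in[1,\infty)$ there is a constant $C$ such that, for all $\eps\in(0,1]$ and $t\in[0,T]$,
\begin{equation}\label{eq_main}
V_t^\eps=Q^\eps(t,X_t)+X_t^{1-\gamma}R_t^\eps,\qquad \norm{R_t^\eps}_p\le C\eps^{1-H},
\end{equation}
with $R_t^\eps$ measurable with respect to $\MCF_t$.

In particular, suppose that $X_t$ does not depend on $\eps$, or more generally that $\sup_\eps\lVert X_t^{1-\gamma}\rVert_2<\infty$. Then $V_t^\eps=Q^\eps(t,X_t)+o(\sqrt\eps)$ in $L^p$ for all $1\le p<2$, and hence for $1\le p<2(1-H)$.
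\end{theo}

\begin{proof}
We use two functionals of the path $(Y_s)_{s\in[t,T]}$:
\begin{equation*}
I\equiv\int_t^TG(Y_s)\ud s,\qquad J\equiv\int_t^T\!\!\int_t^s\MCK^\eps(s-u)\,\lambda(Y_u)\,G'(Y_s)\ud u\ud s .
\end{equation*}
For every path, $I=\MCO(1)$ and, by \eqref{eq_L1}, $J=\MCO(\sqrt\eps)$.

\medskip
\noindent\emph{Step 1: the two bounds agree to first order.}
We have $\Lambda/2=\overline\lambda^2(T-t)/2+I$. By \eqref{eq_bounds}, the ratio $V_t^\eps/\vz(t,X_t)$ therefore lies between $\Psi(1)$ and $\Psi(1/\gamma)$, where
\begin{equation*}
\Psi(\kappa)\equiv w^{1/\kappa},\qquad w\equiv\hE_t\big[e^{\kappa\beta I}\big].
\end{equation*}
Let $\kappa\in\{1,1/\gamma\}$. Since $I$ is bounded, $w$ stays in a fixed compact subset of $(0,\infty)$. Taylor's formula gives $w-1=\kappa\beta\,\hE_t[I]+\MCO(\hE_t[I^2])$, and Jensen's inequality gives $(w-1)^2=\MCO(\hE_t[I^2])$. Expanding $w^{1/\kappa}$ at $w=1$, we obtain
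\begin{equation}\label{eq_step1}
\Psi(\kappa)=1+\beta\,\hE_t[I]+\MCO\big(\hE_t[I^2]\big).
\end{equation}

\medskip
\noindent\emph{Step 2: return to $\PP$ by shifting the factor.}
By Girsanov's theorem, $\widehat W_s\equiv W^Y_s-W^Y_t-\rho\beta\int_t^s\lambda(Y_u)\ud u$, $s\in[t,T]$, is under $\hP$ a Brownian motion independent of $\MCF_t$. Put
\begin{equation*}
\Delta_s\equiv\rho\beta\int_t^s\MCK^\eps(s-u)\lambda(Y_u)\ud u,\qquad
\widehat Y_s\equiv Y_s-\Delta_s=\int_{-\infty}^t\MCK^\eps(s-u)\ud W^Y_u+\int_t^s\MCK^\eps(s-u)\ud\widehat W_u .
\end{equation*}
The integral over $(-\infty,t]$ is $\MCF_t$-measurable. So, given $\MCF_t$, the law of $\widehat Y$ under $\hP$ equals the law of $Y$ under $\PP$.

By \eqref{eq_L1}, $\Delta_s=\MCO(\sqrt\eps)$. Thus $\lambda(Y_u)=\lambda(\widehat Y_u)+\MCO(\sqrt\eps)$, and Taylor's formula with \eqref{eq_L1} gives
\begin{align*}
G(Y_s)&=G(\widehat Y_s)+G'(\widehat Y_s)\Delta_s+\MCO(\eps)\\
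&=G(\widehat Y_s)+\rho\beta\int_t^s\MCK^\eps(s-u)\lambda(\widehat Y_u)G'(\widehat Y_s)\ud u+\MCO(\eps).
\end{align*}
Let $\widehat I$ and $\widehat J$ be the functionals $I$ and $J$ evaluated at $\widehat Y$. Integration in $s$ yields $I=\widehat I+\rho\beta\widehat J+\MCO(\eps)$, and hence $I^2\le2\widehat I^{\,2}+C\eps$. The equality of conditional laws then gives
\begin{equation*}
\hE_t[I]=\EE_t[I]+\rho\beta\,\EE_t[J]+\MCO(\eps),\qquad \hE_t[I^2]\le2\,\EE_t[I^2]+C\eps .
\end{equation*}
With these, \eqref{eq_step1} becomes
\begin{equation}\label{eq_step2}
\Psi(\kappa)=1+\rho\beta^2\,\EE_t[J]+\MCO\big(\abs{\EE_t[I]}+\EE_t[I^2]+\eps\big).
\end{equation}

\medskip
\noindent\emph{Step 3: the factor forgets its past.}
For a bounded Lipschitz function $F$ on $\RR^2$, Lemma~\ref{lem_memory} states that
\begin{equation}\label{eq_memory}
\norm{\EE_\tau[F(Y_u,Y_s)]-\EE[F(Y_u,Y_s)]}_p\le C\eps^{1-H}(u-\tau)^{H-1},\qquad 0\le\tau<u\le s .
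\end{equation}
The singularity at $u=\tau$ is integrable because $H>0$.

Take first $F(y,y')=G(y)$, which has mean zero. Then $\phi^\eps_\tau\equiv\EE_\tau\int_\tau^TG(Y_u)\ud u$ satisfies $\norm{\phi^\eps_\tau}_p\le C\eps^{1-H}$ for all $\tau\in[0,T]$. Since $I^2=2\int_t^TG(Y_\tau)\int_\tau^TG(Y_u)\ud u\ud\tau$, the tower property gives
\begin{equation*}
\EE_t[I]=\phi_t^\eps,\qquad \EE_t[I^2]=2\int_t^T\EE_t\big[G(Y_\tau)\,\phi^\eps_\tau\big]\ud\tau .
\end{equation*}
As $G$ is bounded and $\EE_t$ is a contraction on $L^p$,
\begin{equation}\label{eq_I}
\norm{\EE_t[I]}_p+\norm{\EE_t[I^2]}_p\le C\eps^{1-H}.
\end{equation}

Take next $F(y,y')=\lambda(y)G'(y')$. By \eqref{eq_memory} and \eqref{eq_L1},
\begin{equation}\label{eq_J1}
\norm{\EE_t[J]-\EE[J]}_p\le C\eps^{1-H}\int_t^T(u-t)^{H-1}\int_u^T\abs{\MCK^\eps(s-u)}\ud s\ud u\le C\eps^{\frac32-H}.
\end{equation}
Stationarity and the substitution $s=u+\eps r$ give $\EE[J]=\sqrt\eps\int_0^\infty(T-t-\eps r)^+g(r)\MCK(r)\ud r$. Comparing with \eqref{def_D} and using \eqref{eq_K}, we get
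\begin{equation}\label{eq_J2}
\abs{\EE[J]-\sqrt\eps\,\overline D(T-t)}\le C\sqrt\eps\int_0^\infty\min(T,\eps r)\,r^{H-\frac32}\ud r
=C\eps^{1-H}\int_0^\infty\min(T,z)\,z^{H-\frac32}\ud z .
\end{equation}
The last integral is finite for $0<H<\half$.

Inserting \eqref{eq_I}--\eqref{eq_J2} in \eqref{eq_step2}, we arrive at
\begin{equation}\label{eq_final}
\norm{\Psi(\kappa)-1-\sqrt\eps\,\rho\beta^2\overline D(T-t)}_p\le C\eps^{1-H},\qquad\kappa\in\{1,1/\gamma\}.
\end{equation}
The ratio $V_t^\eps/\vz(t,X_t)$ lies between $\Psi(1)$ and $\Psi(1/\gamma)$, so it obeys the same estimate. This is \eqref{eq_main}, because $\vo=\beta^2(T-t)\vz$ and $|\vz(t,x)|\le Cx^{1-\gamma}$. The last assertion follows from $1-H>\half$ and H\"older's inequality, $\lVert X_t^{1-\gamma}R_t^\eps\rVert_p\le\lVert X_t^{1-\gamma}\rVert_2\,\lVert R_t^\eps\rVert_{2p/(2-p)}$.
\end{proof}

\begin{rem}\label{rem_wealth}
Both $V_t^\eps$ and $Q^\eps$ are homogeneous of degree $1-\gamma$ in wealth. A statement about the absolute error must therefore treat $X_t$ as given, or control it uniformly in $\eps$. Such control holds if $X_t$ is generated from a constant $X_0>0$ by a strategy with $\abs{\pi_s\sigma(Y_s)}\le cX_s^\pi$, where $c$ does not depend on $\eps$; the myopic strategy is an example. Each real power of $X_t$ is then an exponential martingale times a uniformly bounded factor. By \eqref{eq_main}, the absolute error is in this case $\MCO(\eps^{1-H})$ in every $L^p$, $1\le p<\infty$.
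\end{rem}

\subsection{Asymptotic optimality of $\pi^{(0)}$}\label{sec_optimality}

The lower bound in \eqref{eq_bounds} is the myopic value, which has therefore been expanded as well.

\begin{prop}\label{prop_optimality}
Let $H\in(0,\half)$ and let Assumption~\ref{assump} hold. Then \eqref{eq_main} also holds with $V_t^{\pz,\eps}$ in place of $V_t^\eps$. Consequently, for each $p\in[1,\infty)$,
\begin{equation*}
\sup_{t\in[0,T]}\norm{X_t^{\gamma-1}\big(V_t^\eps-V_t^{\pz,\eps}\big)}_p\le C\eps^{1-H}.
\end{equation*}
\end{prop}

\begin{proof}
By Proposition~\ref{prop_bounds}, $V_t^{\pz,\eps}=\vz(t,X_t)\Psi(1)$. Apply \eqref{eq_final}, and subtract the result from \eqref{eq_main}.
\end{proof}

\subsection{Comparison with the Markovian case}\label{sec_markov}

The kernel entered the estimates only through \eqref{eq_K}. The classical Ornstein--Uhlenbeck kernel $\MCK(r)=e^{-ar}$ satisfies that bound with $H$ replaced by any $h\in(0,\half)$. Theorem~\ref{thm_main} thus holds for this Markovian factor too, with $\eps^{1-h}$ in place of $\eps^{1-H}$.

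This provides a check on the coefficient. Let $(P_r)$ be the semigroup generated by $\half\partial_y^2-ay\partial_y$, and let $\langle\cdot\rangle$ denote the average under its invariant law. The function $\theta=-2\int_0^\infty P_rG\ud r$ solves $\half\theta''-ay\theta'=\lambda^2-\overline\lambda^2$. Since $(P_rG)'=e^{-ar}P_r(G')$,
\begin{equation*}
\overline D=\int_0^\infty e^{-ar}\big\langle\lambda\,P_r(G')\big\rangle\ud r=-\half\langle\lambda\theta'\rangle .
\end{equation*}
This is the coefficient of \citet{FoSiZa:17}, in the form recalled in \citet[Section~3.5]{FoHu:rough}. Our constants depend on $H$, and we make no claim about the limit $H\uparrow\half$.

\section{Conclusion}\label{sec_conclusion}

For power utility and a bounded Sharpe ratio with two bounded derivatives, the first order expansion of the value can be proved without solving the control problem. The myopic strategy and one dual bound already determine the value to the required accuracy. The two orders in the result come from two properties of the kernel. Its $L^1$ norm gives the size $\sqrt\eps$ of the Girsanov shift, and hence of the correction. Its tail $r^{H-3/2}$ gives the error bound $\eps^{1-H}$. The bounds \eqref{eq_bounds} rely on the homogeneity of power utility, and general utilities are not covered.

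\appendix
\section{Technical Lemmas}\label{app}

The first lemma is contained in the kernel asymptotics of \citet[Section~2]{GaSo:18}. We give a direct proof for completeness.

\begin{lem}\label{lem_kernel}
For $a>0$ and $H\in(0,\half)$, the kernel \eqref{def_K} satisfies \eqref{eq_K}.
\end{lem}

\begin{proof}
Let $\alpha=H-\half\in(-\half,0)$. For $r\le1$, the integral in \eqref{def_K} is at most $r^{\alpha+1}/(\alpha+1)$, so $\abs{\MCK(r)}\le Cr^\alpha$. For $r\ge1$, write
\begin{equation*}
\Gamma(\alpha+1)\,\MCK(r)=r^\alpha e^{-ar}-a\int_0^r\big[(r-s)^\alpha-r^\alpha\big]e^{-as}\ud s .
\end{equation*}
The bracket is nonnegative, and it is at most $\frac sr(r-s)^\alpha$ because $(r-s)^{\alpha+1}\le r^{\alpha+1}$. Splitting at $s=r/2$, we bound the integral by
\begin{equation*}
\frac{(r/2)^\alpha}{r}\int_0^\infty se^{-as}\ud s+e^{-ar/2}\,\frac{r^{\alpha+1}}{\alpha+1}.
\end{equation*}
Hence $\abs{\MCK(r)}\le Cr^{\alpha-1}$.
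\end{proof}

\begin{lem}\label{lem_memory}
Let $Y=\Yh{}$ and $1\le p<\infty$, and let $F:\RR^2\to\RR$ be bounded and Lipschitz. Then \eqref{eq_memory} holds, with $C$ depending only on $p$, the Lipschitz constant $\ell$ of $F$, the index $H$ and the constant in \eqref{eq_K}.
\end{lem}

\begin{proof}
For $v>\tau$ write $Y_v=m_v+n_v$, where $m_v=\int_{-\infty}^\tau\MCK^\eps(v-z)\ud W_z^Y$ is $\MCF_\tau$-measurable and the process $n$ is independent of $\MCF_\tau$. Then $c=\EE_\tau[F(n_u,n_s)]$ is deterministic, and
\begin{equation*}
\abs{\EE_\tau[F(Y_u,Y_s)]-c}\le\ell\,(\abs{m_u}+\abs{m_s}).
\end{equation*}
Taking expectations bounds $\abs{\EE[F(Y_u,Y_s)]-c}$ by the mean of the right side. The left side of \eqref{eq_memory} is therefore at most $2\ell(\norm{m_u}_p+\norm{m_s}_p)$. Finally, $m_v$ is a centered Gaussian variable, so \eqref{eq_K} gives, for $v\in\{u,s\}$,
\begin{equation*}
\norm{m_v}_p\le C\left(\int_{(v-\tau)/\eps}^\infty\MCK^2(r)\ud r\right)^{1/2}\le C\Big(\frac{v-\tau}\eps\Big)^{H-1}\le C\eps^{1-H}(u-\tau)^{H-1}.\qedhere
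\end{equation*}
\end{proof}

\begin{thebibliography}{13}

\bibitem[Fouque and Hu(2018a)]{FoHu:long}
J.-P. Fouque and R.~Hu.
\newblock Optimal portfolio under fast mean-reverting fractional stochastic environment.
\newblock \emph{SIAM Journal on Financial Mathematics}, 9(2):564--601, 2018a. arXiv:1706.03139.

\bibitem[Fouque and Hu(2018b)]{FoHu:rough}
J.-P. Fouque and R.~Hu.
\newblock Portfolio optimization under fast mean-reverting and rough fractional stochastic environment.
\newblock \emph{Applied Mathematical Finance}, 25, 2018b. arXiv:1804.03002.

\bibitem[Fouque and Hu(2019)]{FoHu:slow}
J.-P. Fouque and R.~Hu.
\newblock Optimal portfolio under fractional stochastic environment.
\newblock \emph{Mathematical Finance}, 29, 2019. arXiv:1703.06969.

\bibitem[Fouque et~al.(2017)Fouque, Sircar, and Zariphopoulou]{FoSiZa:17}
J.-P. Fouque, R.~Sircar, and T.~Zariphopoulou.
\newblock Portfolio optimization and stochastic volatility asymptotics.
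\newblock \emph{Mathematical Finance}, 27, 2017.

\bibitem[Fouque et~al.(2021)Fouque, Hu, and Sircar]{FoHuSi:21}
J.-P. Fouque, R.~Hu, and R.~Sircar.
\newblock Sub- and super-solution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor markets.
\newblock arXiv:2106.11510, 2021.

\bibitem[Fukasawa(2026)]{Fu:26}
M.~Fukasawa.
\newblock Martingale expansion for stochastic volatility.
\newblock arXiv:2601.09324, 2026.

\bibitem[Garnier and S{\o}lna(2018)]{GaSo:18}
J.~Garnier and K.~S{\o}lna.
\newblock Option pricing under fast-varying and rough stochastic volatility.
\newblock \emph{Annals of Finance}, 14, 2018. arXiv:1707.00610.

\bibitem[Guasoni and Robertson(2012)]{GuRo:12}
P.~Guasoni and S.~Robertson.
\newblock Portfolios and risk premia for the long run.
\newblock \emph{The Annals of Applied Probability}, 22(1):239--284, 2012.

\bibitem[Larsen et~al.(2018)Larsen, Mostovyi, and {\v Z}itkovi{\'c}]{LaMoZi:18}
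K.~Larsen, O.~Mostovyi, and G.~{\v Z}itkovi{\'c}.
\newblock An expansion in the model space in the context of utility maximization.
\newblock \emph{Finance and Stochastics}, 22, 2018. arXiv:1410.0946.

\bibitem[Merton(1969)]{Me:69}
R.~C. Merton.
\newblock Lifetime portfolio selection under uncertainty: The continuous-time case.
\newblock \emph{Review of Economics and Statistics}, 51:247--257, 1969.

\bibitem[Merton(1971)]{Me:71}
R.~C. Merton.
\newblock Optimum consumption and portfolio rules in a continuous-time model.
\newblock \emph{Journal of Economic Theory}, 3(4):373--413, 1971.

\bibitem[Tehranchi(2004)]{Te:04}
M.~Tehranchi.
\newblock Explicit solutions of some utility maximization problems in incomplete markets.
\newblock \emph{Stochastic Processes and their Applications}, 114(1):109--125, 2004.

\bibitem[Zariphopoulou(1999)]{Za:99}
T.~Zariphopoulou.
\newblock Optimal investment and consumption models with non-linear stock dynamics.
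\newblock \emph{Mathematical Methods of Operations Research}, 50(2):271--296, 1999.

\end{thebibliography}

\end{document}
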